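# Strong Consistency Without a Rate: Switched Least Squares Can Converge Arbitrarily Slowly for Autonomous Markov Jump Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how much of the convergence theory of switched least squares for autonomous Markov jump linear systems (MJS) survives without stability. Sayedana, Afshari, Caines and Mahajan obtained the almost sure rate $\mathcal O(\sqrt{\log(T)/T})$ under stability in the average sense. For non-switched Gaussian systems, stable or not, least squares either attains the rate $T^{-1/2}$ up to logarithms or is inconsistent. We show that this dichotomy fails for MJS. We construct a one-parameter family of four-dimensional systems with three modes, i.i.d. switching and standard Gaussian noise, and determine the order of the identification error for each member. Every rate $\varepsilon(T)\downarrow0$ with $\sqrt T\varepsilon(T)$ nondecreasing occurs in the family. In particular, the estimator can be strongly consistent and yet converge more slowly than any prescribed sequence. With a fourth mode, the instability can be made arbitrarily weak.

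## I. Introduction

Markov jump linear systems (MJS) describe plants whose linear dynamics change at random times, for example when packets are dropped or components fail [2]. If the state and the mode are observed, the natural way to learn the dynamics is to fit one regression per mode. This is the *switched least squares* method. Under Gaussian noise it is also the maximum likelihood estimator.

The two basic questions about an estimator are whether it converges to the true parameter and how fast. For non-switched linear systems, the answers come together. Least squares has the almost sure rate $\mathcal O(\sqrt{\log(T)/T})$ for non-explosive systems [3], [4]. More generally, call a system *regular* if every eigenvalue outside the unit circle has geometric multiplicity one. For regular systems with Gaussian noise, the error is at most $T^{-1/2}$ up to logarithms, with high probability [5]. For irregular systems, least squares is inconsistent [6], [7].

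Less is known for MJS. High-probability rates are available under mean square stability [8]. Related bounds cover marginally mean square stable bilinear systems [9] and restricted switching signals [10], and a set-membership estimator for bounded noise is studied in [11]. Sayedana, Afshari, Caines and Mahajan [1] established strong consistency of switched least squares, with the almost sure rate $\mathcal O(\sqrt{\log(T)/T})$, under the assumption that $\sum_{t\le T}\|x_t\|^2=\mathcal O(T)$. They call this assumption stability in the average sense, and they conclude that the switched and non-switched rates agree.

The irregular systems of [6], [7] show that the assumption cannot simply be deleted. As far as we know, they are the only obstruction in the literature. They leave open the strongest plausible extension of [1]: that switched least squares has essentially the rate $T^{-1/2}$ *whenever it is consistent*. We show that consistency implies no rate at all.

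### A. Contributions

- We construct a family of MJS indexed by a number $\beta$ in a Cantor set. The parameter appears in only one mode. We give a necessary and sufficient condition on the digits of $\beta$ for strong consistency.
- For each consistent member, we find the exact order of the error in probability. We also prove almost sure upper and lower bounds that match up to powers of the logarithm of the rate itself.
- We show that every rate $\varepsilon(T)\downarrow0$ with $\sqrt T\varepsilon(T)$ nondecreasing is attained by a dense set of parameters in the Cantor set. Each system is fixed and does not depend on the horizon.
- We locate the threshold in terms of the quantity $\rho=\prod_i\|A_i\|^{\pi_\infty(i)}$ used in [1]. A common polynomial rate holds for all Gaussian systems with $\rho\le1$. For any $\delta>0$, no common rate holds for the consistent systems with $\rho\le1+\delta$.

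Several ingredients have precedents. Duplicating an explosive block, so that one linear combination of the states depends on future noise, is the mechanism of Nielsen [6] and of Phillips and Magdalinos [7]. Heavy tails generated by random matrix products go back to Kesten [12]. Storing digit strings in triangular matrices is classical; see [13]. Morris [14] constructed switched systems with highly irregular worst-case trajectory growth, which is similar in spirit but does not concern estimation. Our new step is to make the system compare its switching sequence with the digits of $\beta$. This lets us prescribe how fast the second moment of the future-dependent component diverges.

### B. Organization

Sec. II contains the model, the construction and the main results, which are proved in Sec. III. Sec. IV relates them to stability assumptions. Sec. V gives explicit examples, and Sec. VI concludes.

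### C. Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\otimes$ for the Kronecker product and $\preceq$ for the positive semi-definite order. The extreme eigenvalues of a symmetric matrix are $\lambda_{\min}$ and $\lambda_{\max}$, and its trace is $\operatorname{Tr}$.

The letters $c$ and $C$ denote positive deterministic constants. They may depend on the system and may change from line to line. We write $a\asymp b$ if $cb\le a\le Cb$. A statement holds *eventually* if, almost surely (a.s.), it holds for all sufficiently large $T$.

## II. System model and problem formulation

An autonomous MJS has a mode $s_t\in\{1,\dots,k\}$ and a state $x_t\in\mathbb R^n$ that obeys
$$
x_{t+1}=A_{s_t}x_t+w_t,\qquad t\ge0. \tag{1}
$$
The initial state $x_0$ is deterministic. The modes form an irreducible, aperiodic Markov chain with stationary distribution $\pi_\infty$. Throughout, we use the following special case of the noise model of [1].

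**Assumption 1.** The vectors $w_t$ are i.i.d. $\mathcal N(0,I_n)$ and independent of the mode sequence.

### A. System identification and switched least squares estimates

Let $\mathcal T_{i,T}=\{0\le t<T:s_t=i\}$ and $X_{i,T}=\sum_{t\in\mathcal T_{i,T}}x_tx_t^\top$. The estimate $\hat A_{i,T}$ minimizes $\sum_{t\in\mathcal T_{i,T}}\|x_{t+1}-Ax_t\|^2$ over $A\in\mathbb R^{n\times n}$.

Given the modes, $(x_1,\dots,x_T)$ has a density, so $X_{i,T}$ is eventually invertible. The estimate is then determined by the normal equations
$$
(\hat A_{i,T}-A_i)X_{i,T}=\sum_{t\in\mathcal T_{i,T}}w_tx_t^\top. \tag{2}
$$
Put $e_T=\max_i\|\hat A_{i,T}-A_i\|$. The estimator is *strongly consistent* if $e_T\to0$ a.s.

### B. A one-parameter family of systems

Consider the Cantor set
$$
\mathcal C=\Big\{\beta=\sum_{m\ge1}d_m8^{-m}:\ d_m\in\{-1,+1\}\Big\}.
$$
Each $\beta\in\mathcal C$ has a unique digit sequence and satisfies $3/28\le|\beta|\le1/7$.

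**Definition 1.** For $\beta\in\mathcal C$ and $\kappa\in(0,1]$, the system $\mathsf M(\beta,\kappa)$ is (1) with $n=4$ and $A_i=I_2\otimes B_i=\operatorname{diag}(B_i,B_i)$, where
$$
B_1=\begin{bmatrix}1&0\\-1&8\end{bmatrix},\quad
B_2=\begin{bmatrix}1&0\\1&8\end{bmatrix},\quad
B_3=\begin{bmatrix}0&28\\0&28\beta\end{bmatrix},\quad
B_4=I_2.
$$
The modes are i.i.d. with probabilities
$$
(p_1,p_2,p_3,p_4)=\Big(\frac{\kappa}{16},\ \frac{\kappa}{256},\ \frac{239\kappa}{256},\ 1-\kappa\Big).
$$
When $\kappa=1$, mode 4 is omitted and the system has three modes.

The rate of convergence is read off from the digits of $\beta$. Let $S_0=0$, and define
$$
S_m=d_1+\dots+d_m,\qquad t_m=4^{3m-S_m},\qquad
L(T)=\sum_{m\ge0:\ t_m\le T}4^{S_m}\quad(T\ge1). \tag{3}
$$

### C. The main results

We first determine the behavior of the estimator for every member of the family.

**Theorem 1.** *Consider $\mathsf M(\beta,\kappa)$ under Assumption 1.*

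*(a) If $\sum_m4^{S_m}<\infty$, then $\liminf_{T\to\infty}e_T>0$ a.s.*

*(b) If $\sum_m4^{S_m}=\infty$, then switched least squares is strongly consistent. Its error has exact order $1/L(T)$ in probability:*
$$
\limsup_{T\to\infty}\mathbb P\big(L(T)e_T\notin[1/b,b]\big)\le Cb^{-2/3}\qquad\text{for all }b\ge1. \tag{4}
$$
*Moreover, eventually,*
$$
\frac{c}{L(T)\,(\log L(T))^2}\le e_T\le\frac{C\log L(T)}{L(T)}. \tag{5}
$$

Next we show how freely $L$ can be chosen.

**Definition 2.** A function $\varepsilon:[1,\infty)\to(0,\infty)$ is an *admissible rate* if it is nonincreasing, tends to zero, and $\sqrt T\varepsilon(T)$ is nondecreasing.

**Theorem 2.** *For every admissible rate $\varepsilon$, the parameters $\beta$ with $L(T)\asymp1/\varepsilon(T)$ are dense in $\mathcal C$. For each of them and every $\kappa$, switched least squares is strongly consistent, $e_T$ has exact order $\varepsilon(T)$ in probability, and*
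$$
\lim_{T\to\infty}\frac{\log e_T}{\log\varepsilon(T)}=1\quad\text{a.s.}
$$

**Corollary 1.** *Let $\delta_T$ be any positive sequence tending to zero. There is $\beta\in\mathcal C$ such that, for every $\kappa\in(0,1]$, the system $\mathsf M(\beta,\kappa)$ satisfies*
$$
e_T\to0\qquad\text{and}\qquad e_T/\delta_T\to\infty\qquad\text{a.s.}
$$

**Remark 1.** These lower bounds concern switched least squares, that is, maximum likelihood over unrestricted matrices. They are not minimax bounds over all estimators.

## III. Proofs of the main results

We split the state into an explosive part, confined to a random plane, and a stationary part $\xi_t$ that depends on future noise. Perpendicular to the plane, the regression sees only $\xi_t$. Since $\xi_t$ is correlated with $w_t$, the right side of (2) has a bias of order $T$. The empirical covariance of $\xi_t$ has order $TL(T)$. The ratio of these two quantities is the error.

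### A. Preliminary results

**Lemma 1.** *We have $t_{m+1}\ge16t_m$ and $L(t_{m+1})\le5L(t_m)$. If $t_m\le T$, then $64^m\le TL(T)$. Finally,*
$$
L(bT)\le6\sqrt b\,L(T)\qquad\text{for all }b,T\ge1. \tag{6}
$$

*Proof.* The first three claims follow from $|S_{m+1}-S_m|=1$ and $64^m=t_m4^{S_m}$. For (6), suppose that $q\ge1$ of the numbers $t_m$ lie in $(T,bT]$. Then $16^{q-1}\le b$, and so $L(bT)\le(1+4+\dots+4^q)L(T)\le6\sqrt b\,L(T)$. ∎

We call modes 1 and 2 the *digits* $+1$ and $-1$, mode 3 the *reset*, and mode 4 *idle*. Put
$$
f=(0,28)^\top,\qquad g=(1,\beta)^\top,\qquad F=I_2\otimes f^\top.
$$
Then $B_3=gf^\top$ and $A_3x=(Fx)\otimes g$.

Let $\tau_0<\tau_1<\cdots$ be the reset times. *Cycle* $j$ consists of the modes and noises at times $\tau_j,\dots,\tau_{j+1}-1$. The cycles are i.i.d. Their lengths, and the sums $W_j=\sum_{t=\tau_j}^{\tau_{j+1}-1}\|w_t\|$, have moments of all orders.

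Let $D_j$ be the number of digits in cycle $j$. Let $K_j\le D_j$ be the length of the longest initial segment of these digits that agrees with $d_1,d_2,\dots$. Both are measurable with respect to $\mathcal D$, the $\sigma$-field generated by the sequence of non-idle modes without their times.

Write $\Phi(t,t')=B_{s_{t-1}}\cdots B_{s_{t'}}$, with $\Phi(t,t)=I_2$. For $\tau_j<t\le\tau_{j+1}$ we have
$$
\Phi(t,\tau_j+1)g=(1,r_t)^\top,
$$
where $r_{\tau_j+1}=\beta$, a digit $d$ maps $r$ to $8r-d$, and an idle step leaves $r$ unchanged. Define the gain and the normalized noise of cycle $j$ by
$$
a_j=28\,r_{\tau_{j+1}},\qquad
U_j=\frac1{a_j}\sum_{t=\tau_j}^{\tau_{j+1}-1}\big(I_2\otimes f^\top\Phi(\tau_{j+1},t+1)\big)w_t\in\mathbb R^2.
$$
The next lemma shows that $a_j\neq0$. With this notation, (1) gives $Fx_{\tau_{j+1}}=a_j(Fx_{\tau_j}+U_j)$.

**Lemma 2.**

1. $\mathbb P(K_j\ge m)=1/t_m$.
2. $3\cdot8^{D_j-K_j}\le|a_j|\le8\cdot8^{D_j-K_j}$, *and* $1+|r_t|\le|a_j|$ *for* $\tau_j<t\le\tau_{j+1}$.
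3. *Given the modes, the $U_j$ are independent with laws $\mathcal N(0,\sigma_j^2I_2)$, where $\sigma_j^2\ge64^{K_j}$ and $\mathbb E[\sigma_j^2\mid\mathcal D]\le C64^{K_j}$.*
4. $\mathbb E\|U_j\|^\gamma<\infty$ *for* $1\le\gamma<4/3$.

*Proof.* 1) A non-idle mode is the digit $d$ with probability $4^{d-3}$. Multiplying over $d_1,\dots,d_m$ gives $4^{S_m-3m}$.

2) A matching digit shifts the expansion of $r$, so $r$ stays in $\mathcal C$ while the digits match. If $D_j=K_j$, this gives $3\le|a_j|\le4$.

Otherwise, the first mismatch produces $r=\pm2+r'$ with $r'\in\mathcal C$, so that $13/7\le|r|\le15/7$. Each later digit multiplies $|r|-1/7$ by at least 8, and $|r|+1/7$ by at most 8. Hence $6\le|a_j|8^{K_j-D_j}\le8$.

In both cases $|r_t|\le\max\{1/7,|a_j|/28\}$. Since $|a_j|\ge3$, the last claim follows.

3) Suppose that $l$ digits occur in $(\tau_j,t]$. Then $f^\top\Phi(\tau_{j+1},t+1)=28\cdot8^{D_j-l}(y,1)$ for some $|y|\le1/7$. Let $H_l\ge1$ be the number of times $t$ in the cycle with this value of $l$. By part 2,
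$$
64^{K_j}\le\sigma_j^2\le C64^{K_j}\sum_{l=0}^{D_j}64^{-l}H_l.
$$
Each $H_l$ is a gap between consecutive non-idle times, so its conditional mean given $\mathcal D$ is $1/\kappa$.

4) By Jensen's inequality and $t_m\ge16^m$,
$$
\mathbb E\|U_j\|^\gamma\le C\,\mathbb E8^{\gamma K_j}\le C\sum_m8^{\gamma m}16^{-m}<\infty.\qquad∎
$$

We now decompose the state. Define
$$
\eta_j=-\sum_{l\ge j}\frac{U_l}{a_j\cdots a_{l-1}}, \tag{7}
$$
where an empty product equals one. Since $|a_l|\ge3$, the series converges a.s. and in $L^\gamma$ for $1\le\gamma<4/3$. It satisfies $\eta_{j+1}=a_j(\eta_j+U_j)$.

Define $\xi_t$ on $\tau_j<t\le\tau_{j+1}$ by starting from $\xi_{\tau_j+1}=\eta_j\otimes g+w_{\tau_j}$ and following (1). Then $F\xi_{\tau_{j+1}}=\eta_{j+1}$, so $\xi_t$ solves (1) for all $t>\tau_0$. Also set
$$
h_t=a_0\cdots a_{j-1}(1,r_t)^\top\quad(\tau_j<t\le\tau_{j+1}),\qquad \zeta=Fx_{\tau_0}-\eta_0.
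$$
For $t\le\tau_0$, put $h_t=0$ and $\xi_t=x_t$. The difference $x_t-\xi_t$ equals $\zeta\otimes g$ at time $\tau_0+1$ and then evolves without noise. Therefore
$$
x_t=\bar h_t+\xi_t,\qquad \bar h_t:=\zeta\otimes h_t,\qquad t\ge0. \tag{8}
$$

The block $(\eta_j,\xi_{\tau_j+1},\dots,\xi_{\tau_{j+1}})$ is a fixed function of cycles $j,j+1,\dots$. These blocks, together with the cycles, form a stationary ergodic sequence.

**Lemma 3.** *For $\tau_j<t\le\tau_{j+1}$,*
$$
\|\xi_t\|\le C(\|\eta_j\|+\|\eta_{j+1}\|+W_j). \tag{9}
$$
*Eventually,*
$$
\sum_{t<T}\|\xi_t\|\|w_t\|\le CT,\qquad \sum_{t<T}\|\xi_t\|^2\le CT^{8/5}. \tag{10}
$$
*Furthermore,*
$$
\frac1T\sum_{t\in\mathcal T_{3,T}}F\xi_t\,w_t^\top(I_2\otimes g)\longrightarrow-p_3I_2\quad\text{a.s.} \tag{11}
$$

*Proof.* Let $(y_t,z_t)$ be one of the two planar blocks of $\xi_t$. Between resets, the first coordinate only accumulates noise, so $|y_t|\le\|\eta_j\|+W_j$.

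We bound the second coordinate backwards from $|z_{\tau_{j+1}}|\le\|\eta_{j+1}\|/28$. A digit step gives $|z_t|\le(|z_{t+1}|+|y_t|)/8+\|w_t\|$, and an idle step gives $|z_t|\le|z_{t+1}|+\|w_t\|$. Hence $|z_t|\le\|\eta_{j+1}\|+(\|\eta_j\|+W_j)/7+W_j$. This proves (9).

By (9) and Hölder's inequality, $\sum_{\tau_j<t\le\tau_{j+1}}\|\xi_t\|^{5/4}$ is integrable, because $5/4<4/3$. The ergodic theorem gives $\sum_{t<T}\|\xi_t\|^{5/4}\le CT$ eventually. The first bound in (10) follows from Hölder's inequality with exponents $5/4$ and $5$. The second follows because the $\ell^2$ norm is at most the $\ell^{5/4}$ norm.

In (7), only $U_j$ involves $w_{\tau_j}$. Thus
$$
\mathbb E\big[\eta_jw_{\tau_j}^\top(I_2\otimes g)\mid\text{modes}\big]
=-\frac{f^\top\Phi(\tau_{j+1},\tau_j+1)g}{a_j}\,I_2=-I_2.
$$
The product is integrable by Hölder's inequality. Since $F\xi_{\tau_j}=\eta_j$ for $j\ge1$ and resets have frequency $p_3$, the ergodic theorem gives (11). ∎

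### B. Behavior of the empirical covariance

Let $G_{i,T}=\sum_{t\in\mathcal T_{i,T}}\xi_t\xi_t^\top$. To show that mode $i$ is excited in all directions, we use the word
$$
\omega_i=(3,1,i,3,2,i,3).
$$
If the modes at times $\tau-6,\dots,\tau$ spell $\omega_i$, we call $\tau-4$ and $\tau-1$ its *marked times*. Both carry mode $i$. At these two times, $h_t$ is a multiple of
$$
g_1=B_1g=(1,8\beta-1)^\top\quad\text{and}\quad g_2=B_2g=(1,8\beta+1)^\top,
$$
respectively. The vectors $g_1,g_2$ form a basis of $\mathbb R^2$.

The first consequence is that the explosive part matters only near the end of the sample. Put $\ell=\lceil T^{1/5}\rceil$ and $T'=T-2\ell$.

**Lemma 4.** *For each mode $i$, eventually,*
$$
\sum_{t<T'}\bar h_t\bar h_t^\top\preceq2T^{-4}X_{i,T}+T^{-2}I_4,
\qquad G_{i,T'}\preceq3X_{i,T}+I_4. \tag{12}
$$

*Proof.* With probability at least $1-Ce^{-c\ell}$, the interval $[T',T'+\ell)$ contains at least $p_3\ell/2$ resets and the interval $[T'+\ell,T)$ contains an occurrence of $\omega_i$. By the Borel–Cantelli lemma, both hold eventually.

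Let $\tau_j$ be the first reset at or after $T'$, and let $\Pi=|a_0\cdots a_{j-1}|$. By Lemma 2, $\|h_t\|\le\Pi$ for $t<T'$. At the marked times of the occurrence, $h_t$ equals $g_1$ and $g_2$ multiplied by scalars of modulus at least $3^{p_3\ell/2}\Pi$. Hence, eventually,
$$
\sum_{t\in\mathcal T_{i,T}}h_th_t^\top\succeq c\,3^{p_3\ell}\Pi^2I_2\succeq T^4\sum_{t<T'}h_th_t^\top.
$$
Take the Kronecker product with $\zeta\zeta^\top$ and use $\bar h_t=x_t-\xi_t$. This gives
$$
\sum_{t<T'}\bar h_t\bar h_t^\top\preceq2T^{-4}(X_{i,T}+G_{i,T}).
$$
The first claim now follows from (10). The second follows from the first and $\xi_t\xi_t^\top\preceq2x_tx_t^\top+2\bar h_t\bar h_t^\top$. ∎

Fix a mode $i$. For $j\ge5$, let $\mathcal E_j$ be the event that an occurrence of $\omega_i$ ends at $\tau_j$. This event is determined by cycles $j-4,\dots,j-1$. Its probability is positive and does not depend on $j$. Define the $2\times2$ matrix
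$$
Y_{i,N}=\sum_{j=5}^N\mathbf 1_{\mathcal E_j}\eta_j\eta_j^\top.
$$

**Lemma 5.** *Let $N_T=\lfloor p_3T/2\rfloor$. For each mode $i$, eventually,*
$$
\lambda_{\min}(X_{i,T})\ge c\,\lambda_{\min}(Y_{i,N_T})-CT. \tag{13}
$$

*Proof.* Suppose that $\mathcal E_j$ occurs, and write $\tau=\tau_j$ and $y=F\xi_{\tau-6}$. Put $c_1=f^\top B_ig_1$ and $c_2=f^\top B_ig_2$. Each is a product of one or two possible cycle gains, so it is nonzero. Running (1) for six steps gives
$$
\xi_{\tau-4}\approx y\otimes g_1,\qquad \xi_{\tau-1}\approx c_1y\otimes g_2,\qquad \eta_j\approx c_1c_2y,
$$
where each error has norm at most $C\sum_{t=\tau-6}^{\tau-1}\|w_t\|$.

Eliminate $y$ and use the inequality $(v+v')(v+v')^\top\succeq\frac12vv^\top-v'v'^\top$. Since $g_1,g_2$ form a basis,
$$
\xi_{\tau-4}\xi_{\tau-4}^\top+\xi_{\tau-1}\xi_{\tau-1}^\top
\succeq c\,(\eta_j\eta_j^\top)\otimes I_2-C\sum_{t=\tau-6}^{\tau-1}\|w_t\|^2I_4.
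$$
Sum over such $j\le N_T$. Each time is marked at most twice, and each noise vector is counted at most six times. Eventually $\tau_{N_T}\le T'$ and $\sum_{t<T}\|w_t\|^2\le5T$. Therefore $\lambda_{\min}(G_{i,T'})\ge c\lambda_{\min}(Y_{i,N_T})-CT$, and (12) completes the proof. ∎

The function $L$ enters through the next result.

**Proposition 1.** *For all integers $N\ge10$, all real $b,u\ge1$ and each mode $i$:*

**(P1)** $\displaystyle \mathbb P\Big(\max_{N'\le N}\frac1{N'}\sum_{j=1}^{N'}\|\xi_{\tau_j}\|^2>bL(N)\Big)\le Cb^{-2/3}$.

**(P2)** $\displaystyle \mathbb P\big(\lambda_{\min}(Y_{i,N})<cNL(u)\big)\le Cu/N$.

*Proof of (P1).* Put $R=bNL(N)$ and $\psi(R)=\mathbb E\min\{1,64^{K_0}/R\}$. By Lemma 2,
$$
\psi(R)\le\sum_{l\ge0}t_l^{-1}\min\{1,64^l/R\}.
$$
Let $m$ be the largest index with $t_m\le N$. The terms with $l\le m$ sum to at most $L(N)/R$. For $l=m+q$ with $q\ge1$, Lemma 1 gives $t_l>16^{q-1}N$ and $64^l/R\le64^q/b$. Hence
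$$
N\psi(bNL(N))\le\frac1b+16\sum_{q\ge1}16^{-q}\min\{1,64^q/b\}\le Cb^{-2/3}. \tag{14}
$$
The last step follows by splitting the sum where $64^q$ passes $b$.

By (7), (9) and Lemma 2,
$$
\mathbb E\big[\|\xi_{\tau_1}\|^2\mid\mathcal D\big]\le C\sum_{l\ge0}9^{-l}64^{K_l}+C\,\mathbb E[W_0^2\mid\mathcal D].
$$
The function $y\mapsto\min\{1,y\}$ is concave and subadditive on $[0,\infty)$. Using conditional Jensen, and then (14) with $9^lb$ in place of $b$, we get
$$
N\,\mathbb E\min\{1,\|\xi_{\tau_1}\|^2/R\}\le CN\sum_{l\ge0}\psi(9^lR)+\frac{CN}{R}\le Cb^{-2/3}. \tag{15}
$$

Let $V_j=\min\{\|\xi_{\tau_j}\|^2,2R\}$. If the event in (P1) occurs, it also occurs with $V_j$ in place of $\|\xi_{\tau_j}\|^2$. Indeed, a single term equal to $2R$ already makes the average exceed $bL(N)$.

The maximal ergodic inequality states that a stationary nonnegative sequence satisfies $\mathbb P(\sup_{N'}\frac1{N'}\sum_{j\le N'}V_j>a)\le\mathbb EV_1/a$. With $a=bL(N)$, this bound is at most twice the left side of (15). ∎

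*Proof of (P2).* Condition on the modes, and let $J=\{5\le j\le N:\mathcal E_j\text{ occurs}\}$. The first and second coordinates of $(\eta_j)_{j\in J}$ are two independent centered Gaussian vectors with a common covariance $\Sigma$. Keeping only the terms with $l\in J$ in (7) gives
$$
\Sigma\succeq M\Lambda M^\top,\qquad \Lambda=\operatorname{diag}(64^{K_j})_{j\in J},\qquad M_{jl}=\frac{\mathbf 1\{l\ge j\}}{a_j\cdots a_{l-1}}\quad(j,l\in J).
$$
Every row and column of $M-I$ has absolute sum at most $\sum_{q\ge1}3^{-q}=1/2$. Thus $\|M-I\|\le1/2$, and all singular values of $M$ are at least $1/2$. By the min–max principle, the eigenvalues of $\Sigma$ can be labeled $(\mu_j)_{j\in J}$ so that $\mu_j\ge64^{K_j}/4$.

Diagonalizing $\Sigma$ shows that $Y_{i,N}$ has the same conditional law as $\sum_{j\in J}\mu_j\chi_j\chi_j^\top$. Here the $\chi_j$ are i.i.d. $\mathcal N(0,I_2)$ and independent of the modes. Let $m$ be the largest index with $t_m\le u$. It therefore suffices to prove (P2) for
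$$
Z=\sum_{j=5}^N\mathbf 1_{\mathcal E_j}64^{\min\{K_j,m\}}\chi_j\chi_j^\top.
$$

Now remove the conditioning. The event $\mathcal E_j$ is independent of $K_j$, and
$$
\mathbb E\,64^{\min\{K_j,m\}}=1+\sum_{l=1}^m\frac{64^l-64^{l-1}}{t_l}\in\Big[\frac{63}{64}L(u),\,L(u)\Big].
$$
Hence $\mathbb EZ\succeq cNL(u)I_2$.

By Lemma 1, each entry of a summand has second moment at most $C64^mL(u)\le CuL(u)^2$. Summands whose indices differ by at least five are independent. So $\mathbb E\|Z-\mathbb EZ\|^2\le CNuL(u)^2$, and Chebyshev's inequality gives the claim. ∎

### C. Data-dependent bounds on the least squares error

**Proposition 2.** *Eventually, for each mode $i$,*
$$
\|\hat A_{i,T}-A_i\|\le\frac{CT}{\lambda_{\min}(X_{i,T})}. \tag{16}
$$
*For the reset mode, eventually,*
$$
\|\hat A_{3,T}-A_3\|\ge\frac{cT}{\operatorname{Tr}G_{3,T}}. \tag{17}
$$

*Proof.* Put $\Delta=\hat A_{i,T}-A_i$ and $Q=\sum_{t\in\mathcal T_{i,T}}\|\Delta x_t\|^2$. By (2), $Q=\sum_{t\in\mathcal T_{i,T}}w_t^\top\Delta x_t$. Using (8), we split this as
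$$
Q=\sum_{t\in\mathcal T_{i,T'}}w_t^\top\Delta\xi_t+\sum_{t\in\mathcal T_{i,T'}}w_t^\top\Delta\bar h_t+\sum_{t\in\mathcal T_{i,T}\setminus\mathcal T_{i,T'}}w_t^\top\Delta x_t.
$$
The following bounds hold eventually.

- The first sum is at most $CT\|\Delta\|$, by (10).
- By Cauchy–Schwarz and (12), the second is at most $\sqrt{5T}\,(2T^{-4}Q+4T^{-2}\|\Delta\|^2)^{1/2}\le\sqrt Q+\|\Delta\|$.
- Since $\|w_t\|^2=\mathcal O(\log t)$ a.s., we have $\sum_{T'\le t<T}\|w_t\|^2\le T^{1/4}$. So the third sum is at most $T^{1/8}\sqrt Q$.

Adding these and using $2T^{1/8}\sqrt Q\le Q/2+2T^{1/4}$, we obtain
$$
Q\le CT\|\Delta\|+4T^{1/4}. \tag{18}
$$

Choose a unit vector $\alpha\in\mathbb R^2$ orthogonal to $\zeta$, and let $v=\alpha\otimes f$. Then
$$
v^\top x_t=v^\top\xi_t=\alpha^\top F\xi_t\qquad\text{for all }t.
$$
In particular, $\lambda:=\lambda_{\min}(X_{i,T})\le\operatorname{Tr}G_{i,T}\le CT^{8/5}$.

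Since $\lambda\|\Delta\|^2\le Q$, inequality (18) gives
$$
\|\Delta\|\le C\max\{T,\ T^{1/8}\sqrt\lambda\}/\lambda.
$$
This proves (16), because $1/8+4/5<1$.

For (17), take $i=3$. Multiply (2) by $(\alpha\otimes g)^\top$ on the left and by $v$ on the right:
$$
\sum_{t\in\mathcal T_{3,T}}\big((\alpha\otimes g)^\top\Delta x_t\big)(v^\top\xi_t)
=\alpha^\top\Big[\sum_{t\in\mathcal T_{3,T}}F\xi_tw_t^\top(I_2\otimes g)\Big]\alpha.
$$
By (11), the right side is $-p_3T+o(T)$. That limit holds for the whole matrix, so the randomness of $\alpha$ causes no difficulty. The left side has modulus at most $C\sqrt{Q\operatorname{Tr}G_{3,T}}$. Therefore, eventually,
$$
Q\ge\frac{cT^2}{\operatorname{Tr}G_{3,T}}\ge cT^{2/5}.
$$
Since $2/5>1/4$, the last term of (18) can be absorbed, giving $Q\le CT\|\Delta\|$. This proves (17). ∎

### D. Proof of Theorem 1

There are at most $T$ resets before time $T$, and $\|x_{\tau_0}\|^2\le T$ eventually. So (17) implies that, eventually,
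$$
e_T\ge c\Big(1+\frac1T\sum_{j=1}^T\|\xi_{\tau_j}\|^2\Big)^{-1}. \tag{19}
$$

*Part (a).* Here $L$ is bounded. Let $N\to\infty$ and then $b\to\infty$ in (P1). It follows that the averages in (19) are a.s. bounded, so $\liminf e_T>0$ a.s.

*Part (b), bounds in probability.* Now $L(T)\to\infty$. By (19) and (P1) with $N=T$,
$$
\mathbb P\big(L(T)e_T<c/b\big)\le Cb^{-2/3}+o(1).
$$
Next apply (P2) with $N=N_T$ and $u=T/b$. By (6), $L(u)\ge L(T)/(6\sqrt b)$. For fixed $b$ this tends to infinity, so the term $CT$ in (13) is negligible. Combining (13) and (16) over the modes gives
$$
\mathbb P\big(L(T)e_T>C\sqrt b\big)\le C/b+o(1).
$$
These two estimates imply (4).

*Part (b), almost sure lower bound.* For integers $q\ge1$, let $u_q=\min\{T:L(T)\ge2^q\}$. This is one of the integers $t_1,t_2,\dots$, and Lemma 1 gives $2^q\le L(u_q)\le5\cdot2^q$.

Apply (P1) with $N=u_{q+1}$ and $b=q^2$. The failure probabilities are $\mathcal O(q^{-4/3})$, so a.s. only finitely many failures occur. Given a large $T$, choose $q$ with $2^q\le L(T)<2^{q+1}$. Then $T<u_{q+1}$, and hence
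$$
\frac1T\sum_{j=1}^T\|\xi_{\tau_j}\|^2\le10\,q^22^q\le CL(T)(\log L(T))^2.
$$
With (19), this gives the lower bound in (5).

*Part (b), almost sure upper bound.* Apply (P2) with $u=u_q$ and $N=2^lq^2u_q$, for $q\ge1$ and $l\ge0$. The failure probabilities are at most $C2^{-l}q^{-2}$, which is summable over $(q,l)$. The matrix $Y_{i,N}$ increases with $N$. So, a.s., for all large $q$,
$$
\lambda_{\min}(Y_{i,N})\ge c\,2^qN\qquad\text{for every }N\ge q^2u_q.
$$
Given a large $N$, take the largest $q$ with $q^2u_q\le N$. By (6),
$$
2^q\le L(N)\le L\big((q+1)^2u_{q+1}\big)\le60(q+1)2^q.
$$
It follows that $2^q\ge cL(N)/\log L(N)$.

Now put $N=N_T$, and note that $L(N_T)\asymp L(T)$ by (6). Then (13) shows that, eventually,
$$
\lambda_{\min}(X_{i,T})\ge\frac{c\,TL(T)}{\log L(T)}. \tag{20}
$$
The upper bound in (5) follows from (16). It tends to zero, which proves strong consistency. ∎

### E. Proof of Theorem 2

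We choose the digits so that $S_m$ rises to height about $q$ when $t_m$ reaches the time at which $\varepsilon$ equals $4^{-q}$.

An admissible rate is continuous, and we may normalize $\varepsilon(1)=1$. For $q\ge0$, let
$$
T_q=\min\{T:\varepsilon(T)=4^{-q}\},\qquad \nu_q=\tfrac13(q+\log_4T_q).
$$
Admissibility gives $T_{q+1}\ge16T_q$. Thus $\nu_0=0$ and $\nu_{q+1}-\nu_q\ge1$. Define
$$
\varphi(y)=\max\{q-(y-\nu_q),\ q+1-(\nu_{q+1}-y)\},\qquad \nu_q\le y\le\nu_{q+1}.
$$
Then $\varphi(\nu_q)=q$, and $\varphi$ is 1-Lipschitz on $[0,\infty)$.

Choose $d_{m+1}=+1$ if $S_m\le\varphi(m+1)$, and $d_{m+1}=-1$ otherwise. If $|S_m-\varphi(m)|\le1$, then $|S_m-\varphi(m+1)|\le2$, and this choice gives $|S_{m+1}-\varphi(m+1)|\le1$. By induction, $|S_m-\varphi(m)|\le1$ for all $m$.

Let $m_q=\lfloor\nu_q\rfloor$. Then $|S_{m_q}-q|\le2$, so
$$
t_{m_q}\asymp4^{3\nu_q-q}=T_q,\qquad L(t_{m_q})\ge4^{q-2}.
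$$
The sum of $4^{\varphi(m)}$ over the integers in $[\nu_l,\nu_{l+1}]$ is bounded by two geometric series, with total $\frac43(4^l+4^{l+1})$. Summing over $l<q$ gives $L(t_{m_q})\le C4^q$.

By (6), $L(T_q)\asymp4^q=1/\varepsilon(T_q)$. Since $L$ and $\varepsilon$ are monotone, $L(T)\asymp1/\varepsilon(T)$ for all $T\ge1$.

Changing finitely many digits changes all $t_m$ and $4^{S_m}$ by uniformly bounded factors. By (6), it also changes $L$ by a bounded factor. The parameters with $L\asymp1/\varepsilon$ are therefore dense in $\mathcal C$. The remaining claims follow from Theorem 1(b). ∎

### F. Proof of Corollary 1

The function
$$
\varepsilon(T)=\sup_{N\in\mathbb N}\sqrt{\delta_N}\,\min\{1,\sqrt{N/T}\}
$$
is an admissible rate, and $\varepsilon(T)^2\ge\delta_T$ for integers $T$. Choose $\beta$ by Theorem 2. Then $e_T\to0$ a.s., and eventually $e_T\ge\varepsilon(T)^{3/2}$. Hence, eventually, $e_T/\delta_T\ge\varepsilon(T)^{-1/2}$, which tends to infinity. ∎

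## IV. Discussion on stability assumptions

### A. Data-dependent and data-independent rates

The analysis in [1] rests on the following result, which we state for our setting.

**Theorem 3** (Lai and Wei [3, Theorem 1], applied to each row of $A_i$). *Suppose that Assumption 1 holds and that, a.s., $\lambda_{\min}(X_{i,T})\to\infty$ and $\log\lambda_{\max}(X_{i,T})=o(\lambda_{\min}(X_{i,T}))$. Then*
$$
\|\hat A_{i,T}-A_i\|=\mathcal O\Bigg(\sqrt{\frac{\log\lambda_{\max}(X_{i,T})}{\lambda_{\min}(X_{i,T})}}\Bigg)\quad\text{a.s.}
$$

Every consistent member of our family satisfies these hypotheses. The state grows at most exponentially, so $\log\lambda_{\max}(X_{i,T})=\mathcal O(T)$, while $\lambda_{\min}(X_{i,T})/T\to\infty$ by (20).

Thus both conclusions of [1, Theorem 1], strong consistency and the data-dependent bound, hold for these systems. Even so, Corollary 1 shows that the data-independent rate of [1, Theorem 2] cannot be replaced by any sequence tending to zero.

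### B. The threshold for the existence of a rate

Recall that $\rho=\prod_i\|A_i\|^{\pi_\infty(i)}$. Condition (C2) of [1] is $\rho<1$. The following is a routine consequence of Theorem 3, proved in the Appendix.

**Proposition 3.** *Consider any MJS under Assumption 1. If $\rho<1$ or $n=1$, then $e_T=\mathcal O(\sqrt{\log(T)/T})$ a.s. If $\rho=1$, then $e_T=\mathcal O((\log(T)/T)^{1/4})$ a.s.*

In $\mathsf M(\beta,\kappa)$, the idle matrix has norm one and the others have norm at most 29. Therefore $\rho\le29^\kappa$, and the top Lyapunov exponent is at most $\kappa\log29$.

Corollary 1 holds for every $\kappa>0$. Consequently, the systems with $\rho\le\rho_0$ on which switched least squares is strongly consistent share a rate of convergence, with system-dependent constants, **if and only if $\rho_0\le1$**.

**Remark 2.** The rate for $\rho<1$ is stated in [1], where it is deduced from the claim that $\rho<1$ implies stability in the average sense [1, Proposition 5]. We give a direct proof because that implication can fail. Take $n=1$, $A_1=2$, $A_2=0$ and fair i.i.d. switching, so that $\rho=0$. The stretches of the trajectory between visits to mode 2 are i.i.d. They have finite mean length, but their expected energy is at least $\sum_l2^{-l}4^l=\infty$. Hence $T^{-1}\sum_{t\le T}x_t^2\to\infty$ a.s.

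## V. Illustrative examples

Suppose that the digits of $\beta$ are periodic with mean $\mu$. Then $S_m=\mu m+\mathcal O(1)$ and $t_m\asymp4^{(3-\mu)m}$. By (3), $L$ has order $T^{\mu/(3-\mu)}$ if $\mu>0$, has order $\log T$ if $\mu=0$, and is bounded if $\mu<0$. Taking $\kappa=1$ in Theorem 1 gives the following three-mode systems with rational data.

| $\beta$ | Repeating digits | Strongly consistent | Order of $e_T$ in probability |
|---|---|---|---|
| $1/7$ | $+$ | yes | $T^{-1/2}$ |
| $71/511$ | $+\,+\,-$ | yes | $T^{-1/8}$ |
| $1/9$ | $+\,-$ | yes | $1/\log T$ |
| $-1/7$ | $-$ | no | does not tend to zero |

Aperiodic digits give slower rates. For instance, if $S_m=-\log_4m+\mathcal O(1)$, then $L(T)$ is comparable to a harmonic sum with about $\log T$ terms. The error then has order $1/\log\log T$.

## VI. Conclusion and future directions

We showed that strong consistency of switched least squares carries no guarantee on its speed. One family of Gaussian MJS realizes every admissible rate, and it does so arbitrarily close to the stability region considered in [1].

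The phenomenon cannot occur for scalar systems, by Proposition 3, or with a single mode, by [5]–[7]. We do not know whether arbitrarily slow convergence is possible in dimension two or three, or with rational data. We also do not know the best common rate on the boundary $\rho=1$.

## Appendix: Proof of Proposition 3

*Excitation in a fixed direction.* Fix a unit vector $v$. For $t\ge1$, given the modes and $x_0,\dots,x_{t-1}$, the variable $v^\top x_t$ is Gaussian with variance one. So the conditional mean of $\exp(-(v^\top x_t)^2)$ is at most $3^{-1/2}$. Iterating this bound and applying Markov's inequality gives, uniformly in $v$,
$$
\mathbb P\big(v^\top X_{i,T}v\le cT,\ |\mathcal T_{i,T}|\ge\pi_\infty(i)T/2\big)\le Ce^{-cT}. \tag{21}
$$
The condition on $|\mathcal T_{i,T}|$ holds eventually, by the ergodic theorem.

If $n=1$, it follows that $X_{i,T}\ge cT$ eventually. Theorem 3 then bounds the error by $\mathcal O(\sqrt{\log(X_{i,T})/X_{i,T}})=\mathcal O(\sqrt{\log(T)/T})$.

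*Growth of the state.* Now let $\rho\le1$. If some $A_i=0$, replace $\|A_i\|$ below by a positive number small enough to keep $\rho<1$.

By Poisson's equation for the finite chain, the partial sums of $\log\|A_{s_t}\|-\log\rho$ differ by a bounded amount from a martingale with bounded increments. Azuma's inequality, a union bound and the Borel–Cantelli lemma show that, eventually, for all $0\le t'<t\le T$,
$$
\sum_{l=t'}^{t-1}\log\|A_{s_l}\|\le(t-t')\log\rho+C\sqrt{(t-t')\log T}.
$$
Expanding (1), we obtain $\sum_{t\le T}\|x_t\|^2\le e^{\Gamma_T}$ eventually. Here $\Gamma_T=C\log T$ if $\rho<1$, and $\Gamma_T=C\sqrt{T\log T}$ if $\rho=1$.

*Excitation in all directions.* Take an $e^{-\Gamma_T}$-net of the unit sphere with $e^{\mathcal O(\Gamma_T)}=e^{o(T)}$ points. By (21) and the Borel–Cantelli lemma, eventually $\|X_{i,T}^{1/2}v\|\ge\sqrt{cT}$ at every point of the net.

Since $\|X_{i,T}^{1/2}\|\le e^{\Gamma_T/2}$, passing to an arbitrary unit vector changes this norm by at most one. Thus, eventually, $\lambda_{\min}(X_{i,T})\ge cT$ and $\log\lambda_{\max}(X_{i,T})\le\Gamma_T$. Theorem 3 gives $e_T=\mathcal O(\sqrt{\Gamma_T/T})$ a.s., which is the claimed rate in both cases. ∎
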